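# Zero Forcing Precoding and Linear Programming: An Elementary Proof of Tightness

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit throughput maximization by zero forcing precoding in a real multiple input single output broadcast channel with per-antenna power constraints. Wiesel, Eldar and Shamai showed that its semidefinite relaxation has a solution with matrices of rank at most one, and that one linear program per user recovers such a solution from any optimum. We prove both statements by applying that linear program twice: to the columns of the relaxed matrix, and then to their combination weighted by the channel. The proof needs no duality, no matrix factorization and no auxiliary beamformer. Semidefiniteness serves only to linearize the zero forcing constraints and to bound individual entries. Consequently, once zero forcing is imposed in linear form, the relaxation remains tight when only its $2\times2$ principal submatrices are required to be positive semidefinite.**

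***Index Terms*— Zero forcing precoding, Semidefinite relaxation, Linear programming, Per-antenna constraints.**

## I. Introduction

Zero forcing (ZF) is a basic transmission method for the multiple input single output (MISO) broadcast channel. Under a total power constraint, a short orthogonality argument shows that a precoder based on the pseudo-inverse is optimal [1]. When every antenna has its own power limit, other generalized inverses can do better, and the natural formulation of throughput maximization is not convex.

The main theorem of Wiesel, Eldar and Shamai [1, Theorem 2] resolves this difficulty. It states that the semidefinite relaxation of the problem is tight, and that linear programs extract an optimal precoder from any relaxed solution. Their proof introduces an auxiliary quadratic program, eliminates its degenerate constraints, invokes strong duality twice and compares the two duals. The result was extended to general linear power constraints in [2], and its key lemma was applied to multicell systems in [3]. Another derivation of the rank property, also through Lagrange duality, appears in [4].

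The simplest earlier argument that we know of comes from joint radar and communication design. Liu et al. [5, Theorem 1 and (33)] replace each relaxed matrix by an explicit normalized beamformer, whose feasibility follows from the Cauchy–Schwarz inequality. They treat a different problem, but their argument carries over to ZF precoding. We use it as our benchmark.

We show that this construction is also unnecessary. The linear program in the statement of the theorem already proves the theorem, because the columns of a relaxed matrix are scaled feasible points of that program. Like the benchmark, our proof takes only a few lines. Its advantage is that it uses less, as it involves only linear equalities and bounds on single entries. We make this precise by showing that it applies to a weaker relaxation, on which the inequality behind the benchmark is false.

The underlying device, bounding a bilinear form in one argument at a time, is standard in the theory of injective tensor norms [6, Ch. 3]. Relaxations based on $2\times2$ minors were shown to be exact under sign conditions in [7], and such minors were used for energy beamforming in [8]. We have not seen the present argument applied to ZF precoding.

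Section II formulates the problem, and Section III recalls two facts on semidefinite matrices. Section IV contains the proof and the comparison with [5]. Section V extends the method to general power constraints.

Throughout, vectors and matrices are real and are written in boldface lower and upper case, respectively. We write $\mathbf e_n$ for the $n$th standard basis vector, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $\mathbf Q\succeq\mathbf 0$ for a symmetric positive semidefinite matrix. For a set $\mathcal P$, we let $s\mathcal P=\{s\mathbf t:\mathbf t\in\mathcal P\}$.

## II. Problem formulation

A transmitter with $N$ antennas serves $K$ users with channels $\mathbf h_1,\dots,\mathbf h_K\in\mathbb R^N$ and unit noise variance. User $k$ is assigned a beamformer $\mathbf t_k$, and each antenna may spend power $P/N$, where $P>0$. The ZF throughput problem is

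$$
\begin{array}{ll}
\max_{\mathbf t_k} & \sum_k\log\left(1+(\mathbf h_k^T\mathbf t_k)^2\right)\\
\text{s.t.} & \mathbf h_j^T\mathbf t_k=0,\quad\forall\, j\ne k;\\
& \sum_k[\mathbf t_k]_n^2\le P/N,\quad\forall\, n.
\end{array}\tag{1}
$$

Substituting $\mathbf T_k=\mathbf t_k\mathbf t_k^T$ and discarding the rank restriction gives the relaxation [1, (32)]:

$$
\begin{array}{ll}
\max_{\mathbf T_k\succeq\mathbf 0} & \sum_k\log\left(1+\mathbf h_k^T\mathbf T_k\mathbf h_k\right)\\
\text{s.t.} & \mathbf h_j^T\mathbf T_k\mathbf h_j=0,\quad\forall\, j\ne k;\\
& \sum_k[\mathbf T_k]_{n,n}\le P/N,\quad\forall\, n.
\end{array}\tag{2}
$$

If matrices $\mathbf t_k\mathbf t_k^T$ solve (2), then the vectors $\mathbf t_k$ solve (1). As in [1], we call such a solution *rank-one*, even though a user who receives no power may have $\mathbf t_k=\mathbf 0$. We need no assumption on the rank of the channel matrix.

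## III. Semidefinite matrices

Let $\mathbf Q\succeq\mathbf 0$. Its $2\times2$ principal minors are non-negative, so

$$
\left|[\mathbf Q]_{m,n}\right|\le\sqrt{[\mathbf Q]_{m,m}}\sqrt{[\mathbf Q]_{n,n}},\quad\forall\, m,n.\tag{3}
$$

Moreover, a zero of the non-negative function $\mathbf x^T\mathbf Q\mathbf x$ is a minimizer, and the gradient $2\mathbf Q\mathbf x$ vanishes there. Hence

$$
\mathbf h^T\mathbf Q\mathbf h=0\quad\Longrightarrow\quad\mathbf Q\mathbf h=\mathbf 0.\tag{4}
$$

The proof of the main theorem uses no other consequence of semidefiniteness.

## IV. Per-antenna power constraints

### A. Tightness

*Theorem 1 ([1, Theorem 2]):* Problem (2) has a rank-one solution. Specifically, let $\mathbf T_1^{\rm opt},\dots,\mathbf T_K^{\rm opt}$ be any solution of (2), and set $\beta_{k,n}=\sqrt{[\mathbf T_k^{\rm opt}]_{n,n}}$. For each $k$, let $\mathbf t_k$ be any solution of

$$
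\begin{array}{ll}
\max_{\mathbf t} & \mathbf h_k^T\mathbf t\\
\text{s.t.} & \mathbf h_j^T\mathbf t=0,\quad\forall\, j\ne k;\\
& |[\mathbf t]_n|\le\beta_{k,n},\quad\forall\, n.
\end{array}\tag{5}
$$

Then the matrices $\mathbf t_k\mathbf t_k^T$ solve (2).

*Proof:* The feasible set of (2) is non-empty, closed and, by (3), bounded. Thus (2) has a solution.

Fix $k$, put $\mathbf Q=\mathbf T_k^{\rm opt}$, and let $\mathcal P$ be the feasible set of (5). It is compact, contains $\mathbf 0$ and equals $-\mathcal P$. Hence (5) attains its optimal value $\alpha=\mathbf h_k^T\mathbf t_k\ge0$, and for every $s\ge0$,

$$
\mathbf x\in s\mathcal P\quad\Longrightarrow\quad|\mathbf h_k^T\mathbf x|\le s\alpha.\tag{6}
$$

Here $s\mathcal P$ is the feasible set of (5) with bounds $s\beta_{k,n}$ (for $s=0$, both sets are $\{\mathbf 0\}$). The whole argument is the chain

$$
\boxed{\ \mathbf Q\mathbf e_m\in\beta_{k,m}\mathcal P\ \ \forall\, m
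\quad\Longrightarrow\quad
\mathbf Q\mathbf h_k\in\alpha\mathcal P
\quad\Longrightarrow\quad
\mathbf h_k^T\mathbf Q\mathbf h_k\le\alpha^2.\ }\tag{7}
$$

By (4), every vector $\mathbf Q\mathbf x$ satisfies the equalities in (5), so only the bounds need checking. The first statement in (7) is then (3). Applying (6) to it gives
$$
|[\mathbf Q\mathbf h_k]_m|=|\mathbf h_k^T\mathbf Q\mathbf e_m|\le\alpha\beta_{k,m},
$$
which is the second. Applying (6) to the second gives the third.

Finally, the matrices $\mathbf t_k\mathbf t_k^T$ cause no interference and satisfy $[\mathbf t_k]_n^2\le[\mathbf T_k^{\rm opt}]_{n,n}$, so they are feasible for (2). By (7), no user's received power decreases. They are therefore optimal. ∎

### B. Comparison with the closed form

In the notation above, the argument of [5] runs as follows. The case $q=\mathbf h_k^T\mathbf Q\mathbf h_k=0$ is set aside. Otherwise, one introduces

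$$
\tilde{\mathbf t}=\mathbf Q\mathbf h_k/\sqrt q\tag{8}
$$

and uses the Cauchy–Schwarz inequality

$$
(\mathbf a^T\mathbf Q\mathbf h_k)^2\le(\mathbf a^T\mathbf Q\mathbf a)\,q\tag{9}
$$

with $\mathbf a=\mathbf e_n$ and $\mathbf a=\mathbf h_j$. This shows that $\tilde{\mathbf t}\in\mathcal P$, and so $\alpha\ge\mathbf h_k^T\tilde{\mathbf t}=\sqrt q$.

Our proof replaces the construction (8) and the inequality (9) by one more use of (6). To see that it really needs less, consider the following convex program over symmetric matrices:

$$
\begin{array}{ll}
\max_{\mathbf T_k} & \sum_k\log\left(1+\mathbf h_k^T\mathbf T_k\mathbf h_k\right)\\
\text{s.t.} & \mathbf T_k\mathbf h_j=\mathbf 0,\quad\forall\, j\ne k;\\
& \sum_k[\mathbf T_k]_{n,n}\le P/N,\quad\forall\, n;\\
& \mathbf h_k^T\mathbf T_k\mathbf h_k\ge0,\quad\forall\, k;\\
& \begin{bmatrix}[\mathbf T_k]_{m,m}&[\mathbf T_k]_{m,n}\\ [\mathbf T_k]_{m,n}&[\mathbf T_k]_{n,n}\end{bmatrix}\succeq\mathbf 0,\quad\forall\, k,m,n.
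\end{array}\tag{10}
$$

By (4), its feasible set contains that of (2).

*Proposition 1:* Problems (1), (2) and (10) have the same optimal value. If $\mathbf T_k^{\rm opt}$ in Theorem 1 is taken from any solution of (10), then the vectors $\mathbf t_k$ obtained from (5) still solve (1).

*Proof:* Each $\mathbf T_k$ in a feasible point of (10) satisfies (3) and $\mathbf T_k\mathbf h_j=\mathbf 0$ for $j\ne k$. The proof of Theorem 1 therefore shows that (10) has a solution, and that (5) turns any solution into a feasible point of (1) whose objective value is no smaller. Since (10) relaxes (2), and (2) relaxes (1), the three values agree. ∎

Inequality (9) does not hold on this larger feasible set. Take $K=1$, $N=P=3$ and

$$
\mathbf h_1=\begin{bmatrix}1\\1\\1\end{bmatrix},\qquad
\mathbf Q=\begin{bmatrix}1&1&1\\1&1&-1\\1&-1&1\end{bmatrix}.
$$

This matrix is feasible for (10), with $\mathbf Q\mathbf h_1=[3,1,1]^T$ and $q=5$. For $\mathbf a=\mathbf e_1$, (9) would read $9\le5$, and (8) would place power $9/5$ on an antenna whose limit is $1$. In contrast, every step of (7) holds, with $\alpha=3$.

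The point in this example is not optimal. At an optimum of (2) or (10) we must have $q=\alpha^2$, since otherwise (5) would strictly increase the throughput. For $q>0$, the middle statement of (7) then says that $\tilde{\mathbf t}\in\mathcal P$. Thus, at an optimum, the closed form of [5] is a consequence of our argument.

## V. General power constraints

The proof in [1] passes through an auxiliary lemma with arbitrary semidefinite constraint matrices. We did not need that lemma for Theorem 1. Since it is used in later work such as [3], we show that the same two steps also prove it, this time with matrix square roots.

*Proposition 2 ([1, Lemma 1]):* Let $\mathbf A_i\succeq\mathbf 0$ and $b_i\ge0$ for $i=1,\dots,I$. If the optimal value of

$$
\begin{array}{ll}
\max_{\mathbf Q\succeq\mathbf 0} & \mathbf c^T\mathbf Q\mathbf c\\
\text{s.t.} & \mathrm{Tr}\{\mathbf Q\mathbf A_i\}\le b_i,\quad\forall\, i
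\end{array}\tag{11}
$$

is finite, then it is attained by a matrix of rank at most one.

*Proof:* See Appendix I. ∎

## VI. Conclusion

We proved the tightness theorem for ZF precoding with per-antenna power constraints, including its recovery procedure, by two applications of one linear program. The proof shows that tightness rests only on the null space of each relaxed matrix and on the size of its entries. It uses the throughput only through continuity and monotonicity. Theorem 1 therefore also holds for every continuous objective that is non-decreasing in each received power, including weighted sum-rate with non-negative weights and max-min fairness.

## Appendix I
## Proof of Proposition 2

Let $\mathbf R_i=\mathbf A_i^{1/2}$, let $\mathcal N$ be the common null space of these matrices, and define

$$
\mathcal C=\{\mathbf t:\|\mathbf R_i\mathbf t\|\le\sqrt{b_i}\ \ \forall\, i\}.
$$

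For $\mathbf t\in\mathcal C$, the matrix $\mathbf t\mathbf t^T$ is feasible for (11). Hence $\mathbf c^T\mathbf t$ is bounded on $\mathcal C$, and since $\mathcal C$ contains the subspace $\mathcal N$, we have $\mathbf c\perp\mathcal N$.

Now $\mathcal C=(\mathcal C\cap\mathcal N^\perp)+\mathcal N$. The set $\mathcal C\cap\mathcal N^\perp$ is compact, because $\max_i\|\mathbf R_i\mathbf t\|$ is a norm on $\mathcal N^\perp$. Therefore $\mathbf c^T\mathbf t$ attains a maximum $\alpha\ge0$ over $\mathcal C$, at some $\mathbf t^{\rm opt}$. By symmetry and scaling, for every $s\ge0$,

$$
\|\mathbf R_i\mathbf x\|\le s\sqrt{b_i}\ \ \forall\, i\quad\Longrightarrow\quad|\mathbf c^T\mathbf x|\le s\alpha,\tag{12}
$$

where the case $s=0$ is the relation $\mathbf c\perp\mathcal N$.

Let $\mathbf Q$ be feasible for (11), so that $\|\mathbf R_i\mathbf Q^{1/2}\|_F^2=\mathrm{Tr}\{\mathbf Q\mathbf A_i\}\le b_i$. For all $i$ and $l$ and every unit vector $\mathbf u$,

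$$
\|\mathbf R_i\mathbf Q\mathbf R_l\mathbf u\|\le\|\mathbf R_i\mathbf Q^{1/2}\|_F\,\|\mathbf Q^{1/2}\mathbf R_l\|_F\le\sqrt{b_i}\sqrt{b_l}.
$$

Applying (12) to $\mathbf x=\mathbf Q\mathbf R_l\mathbf u$ and maximizing over $\mathbf u$ gives $\|\mathbf R_l\mathbf Q\mathbf c\|\le\alpha\sqrt{b_l}$ for every $l$. Applying (12) to $\mathbf x=\mathbf Q\mathbf c$ then gives $\mathbf c^T\mathbf Q\mathbf c\le\alpha^2$. The feasible matrix $\mathbf t^{\rm opt}(\mathbf t^{\rm opt})^T$ attains this bound. ∎
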